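\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate[1]{label=\textup{(\roman*)},ref=(\roman*),leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\gap}{\textsc{Gap-CEEI}}

\begin{document}

\begin{frontmatter}

\title{Approximating Competitive Equilibrium with Equal Incomes for Indivisible Objects:\\ A Sharp Threshold for Bounded Integer Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study approximate CEEI (Competitive Equilibrium with Equal Incomes) for indivisible objects and additive utilities. Incomes remain equal and all objects are allocated, but each agent need only get a $1/\alpha$ fraction of the utility of her best affordable bundle. For integer utilities between $0$ and a fixed $R$, we show that the threshold is exactly $\alpha=\max\{R,2\}$. This factor is attained in polynomial time whenever an exact CEEI exists. For every smaller factor, it is NP-hard to tell instances with an exact CEEI from instances without even an approximate one. In particular, existence of a CEEI is NP-complete for $0$--$1$ utilities. If utilities may be as large as the number $m$ of objects, the gap problem is NP-hard for $\alpha=2^{(\log m)^{1-\varepsilon}}$ and every fixed $\varepsilon\in(0,1)$, even when all objects but one have $0$--$1$ utilities. In contrast, a factor $8+\varepsilon$ is attainable if some discrete assignment is an equilibrium of the divisible market.
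\end{abstract}

\end{frontmatter}

\section{Introduction}

In a CEEI (Competitive Equilibrium with Equal Incomes), all agents have the same budget, every object has a price, and the objects are distributed so that each agent holds a best bundle among those she can afford. Such an outcome is free of envy, and it is a standard benchmark for fair allocation~\cite{Budish}. With indivisible objects it may fail to exist, and it may be hard to find when it does exist. We ask how close to it an efficient algorithm can come.

Bouveret and Lema{\^\i}tre~\cite{BL} asked how hard it is to decide whether a discrete CEEI exists for additive utilities. Aziz~\cite{Aziz} proved that the problem is strongly NP-hard. He called the notion CEEI-DISC, to distinguish it from the stronger notion CEEI-FRAC in which agents may also demand fractions of objects, and he showed that existence of a discrete CEEI-FRAC assignment is decidable in polynomial time for $0$--$1$ utilities. Br\^anzei, Hosseini and Miltersen~\cite{BHM} independently gave an NP-hardness reduction for CEEI-DISC, with utilities proportional to $0$, $1$ and $3$, and showed that verifying an equilibrium is coNP-complete. These results concern exact equilibria and leave room for good approximation algorithms.

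We keep incomes equal and the market cleared, and relax only optimality: in an \emph{$\alpha$-equilibrium}, no agent can afford more than $\alpha$ times her own utility. Our main result strengthens the theorem of Aziz to an optimal inapproximability bound. For every fixed integer $R\geq1$ and utilities in $\{0,1,\ldots,R\}$:
\begin{itemize}
\item for each $1\leq\alpha<\max\{R,2\}$, it is NP-hard to distinguish instances that have an exact equilibrium from instances that have no $\alpha$-equilibrium (Theorems~\ref{th:binary} and~\ref{th:bounded});
\item for $\alpha=\max\{R,2\}$, an $\alpha$-equilibrium is computable in polynomial time whenever an exact one exists (Theorem~\ref{th:alg}).
\end{itemize}
The case $R=1$ shows that CEEI-DISC, unlike CEEI-FRAC, is NP-complete for $0$--$1$ utilities. Allowing just one object to have a large utility, bounded by the number $m$ of objects, raises the hardness factor from $2$ to $2^{(\log m)^{1-\varepsilon}}$ (Theorem~\ref{th:unbounded}). For arbitrary utilities, a factor $2m$ is attainable whenever an exact equilibrium exists (Corollary~\ref{cor:general}). The number of agents is part of the input throughout. Finally, the promise of a discrete CEEI-FRAC assignment makes a constant factor attainable for arbitrary utilities (Theorem~\ref{th:frac}).

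Comparing an agent's utility with that of her best affordable bundle goes back at least to Deng, Papadimitriou and Safra~\cite{DPS}, who proved inapproximability results for exchange markets with indivisible goods; see also Cole and Rastogi~\cite{CR}. Budish's A-CEEI~\cite{Budish} is a different relaxation, which perturbs incomes and allows errors in market clearing. Its hardness, due to Othman, Papadimitriou and Rubinstein~\cite{OPR}, uses non-additive preferences, and our lower bounds make no claim about it. Bu and Tao~\cite{BT} recently classified the complexity of envy-freeness combined with efficiency, including for bounded utilities; their problems involve no prices. As far as we know, neither the $0$--$1$ case of CEEI-DISC nor its approximability in the above sense had been determined.

\section{Preliminaries}

An instance consists of agents $N=\{1,\ldots,n\}$, objects $O=\{o_1,\ldots,o_m\}$, and rational utilities $u_{ij}\geq0$. Agent $i$ \emph{likes} $o_j$ if $u_{ij}>0$. We assume that every agent likes some object. A \emph{discrete assignment} $x=(x_1,\ldots,x_n)$ is a partition of $O$ into possibly empty bundles. For a bundle $S$ and prices $p\in\mathbb{R}^m_{\geq0}$, write $u_i(S)=\sum_{o_j\in S}u_{ij}$ and $p(S)=\sum_{o_j\in S}p_j$. The bundle is \emph{affordable} if $p(S)\leq1$. The Nash welfare of $x$ is $\prod_i u_i(x_i)$. Logarithms are to base two.

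For $\alpha\geq1$, the pair $(x,p)$ is an \emph{$\alpha$-equilibrium} if every $x_i$ is affordable and
\[
u_i(S)\leq\alpha\,u_i(x_i)\qquad\text{for every agent $i$ and every affordable $S\subseteq O$.}
\]
We then say that $x$ satisfies \emph{$\alpha$-CEEI-DISC}. The case $\alpha=1$ is CEEI-DISC. Permitting unsold objects of price zero would not affect existence, because they can be handed to any agent. Our lower bounds are for the following promise problem.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
$\alpha$-\gap\\[4pt]
\begin{tabular}{@{}l p{0.82\linewidth}@{}}
Input: & An instance $(N,O,u)$.\\
Yes: & There is a $1$-equilibrium $(x,p)$ in which $x$ is Pareto optimal and $p(x_i)=1$ for all $i$.\\
No: & There is no $\alpha$-equilibrium.
\end{tabular}
\end{minipage}}
\end{center}

The extra conditions in the yes case make the lower bounds hold also for versions of CEEI that require efficiency or, as in~\cite{BHM}, exhausted budgets. We use two observations repeatedly.

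\begin{fact}\label{fact:basic}
In an $\alpha$-equilibrium $(x,p)$:
\begin{enumerate}
\item\label{it:single} every single object is affordable, and every agent holds an object that she likes;
\item\label{it:cheap} if an agent holds at least $h\geq1$ objects of a set $S$, then she holds an object of $S$ with price at most $1/h$.
\end{enumerate}
\end{fact}

Both follow from the definition, since each object lies in some affordable bundle $x_i$.

\section{CEEI-DISC}

We begin with $0$--$1$ utilities, for which a counting argument suffices.

\begin{theorem}\label{th:binary}
For every $1\leq\alpha<2$, $\alpha$-\gap{} is NP-hard for utilities in $\{0,1\}$.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Sat} with exactly three literals per clause~\cite{GJ}. Replace each clause by three copies of itself, and let $K$ be the resulting number of clauses. Create one object for each of the $3K$ literal occurrences. Two occurrences \emph{conflict} if their literals are complementary. The agents are:
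\begin{itemize}
\item one \emph{collector}, who likes all occurrences;
\item two \emph{clause agents} per clause, who like its three occurrences;
\item $K$ \emph{checkers} per conflicting pair, who like that pair and all tokens.
\end{itemize}
The \emph{tokens} are additional objects, equal in number to the checkers. Thus $m-n=3K-2K-1=K-1$.

Suppose the formula is satisfiable. Give the collector one true occurrence from each clause, each at price $1/K$. Give the other two occurrences of each clause to its two agents, one each, and give a token to each checker. Price all these other objects at $1$. Everyone spends exactly $1$. No object costs less than $1/K$, so the collector cannot do better. Any other agent likes at most one of the collector's objects, and so cannot afford two objects that she likes. This is a $1$-equilibrium. It is Pareto optimal, as every object goes to an agent who likes it and the sum of utilities is therefore maximal.

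Conversely, let $(x,p)$ be an $\alpha$-equilibrium. Call an object \emph{cheap} if its price is at most $1/2$. Each $x_i$ contains at most one object that is not cheap, so at least $m-n=K-1$ objects are cheap. Since $\alpha<2$, an agent with utility at most $1$ likes at most one cheap object.

One of the two agents of each clause has utility at most $1$, so each clause contains at most one cheap occurrence. All bundles are nonempty by Fact~\ref{fact:basic}, so at most $K-1$ agents hold two or more objects. Hence each conflicting pair has a checker with utility at most $1$. It follows that no two cheap occurrences conflict, and that at most one token is cheap. We can therefore make all cheap occurrences true, and this satisfies at least $K-2$ clauses. Every original clause has three copies, so the original formula is satisfied.
\end{proof}

For larger factors we start from constraint satisfaction. A \emph{CSP} $\Phi$ has a set $V$ of variables, an alphabet $\Sigma$, and a nonempty family of constraints. Each constraint $c$ has a scope $V_c\subseteq V$ and a nonempty, explicitly listed set $A_c$ of accepted maps $V_c\to\Sigma$. The \emph{size} of $\Phi$ is $z=|V||\Sigma|+\sum_c|A_c|$. We call $\Phi$ \emph{$L$-list-satisfiable} if one can choose $a_c\in A_c$ for every $c$ so that
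\[
|\{a_c(v): v\in V_c\}|\leq L\qquad\text{for every }v\in V.
\]
This relaxation, and the next observation, are familiar from the minimization version of label cover~\cite{ABSS,DS}.

\begin{fact}\label{fact:list}
If all scopes have size at most $q$ and $\Phi$ is $L$-list-satisfiable, then some map $V\to\Sigma$ satisfies at least an $L^{-q}$ fraction of the constraints.
\end{fact}

Indeed, give each variable independently a uniformly random value from its list, or any value if the list is empty. Each $a_c$ is matched with probability at least $L^{-q}$. We also use the following PCP theorem of Dinur, Fischer, Kindler, Raz and Safra~\cite{DFKRS}; see also \cite[Theorem~1.5]{DHK}.

\begin{fact}\label{fact:pcp}
For every $\eta\in(0,1)$ there are a constant $q$ and a polynomial-time map from \textsc{3-Sat} formulas of length $\ell$ to CSPs with scopes of size at most $q$, with the following properties. Satisfiable formulas map to satisfiable CSPs. Unsatisfiable formulas map to CSPs in which no map $V\to\Sigma$ satisfies more than a fraction $\delta=2^{-(\log\ell)^{1-\eta}}$ of the constraints.
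\end{fact}

The alphabet in this theorem has size polynomial in $1/\delta$, so the sets $A_c$ can be listed in polynomial time. If some $A_c$ is empty, the formula is unsatisfiable, and our reductions output a fixed no instance with two agents and one object. Formulas of bounded length are likewise decided directly.

The reduction rests on one mechanism. An agent who holds many objects makes some of them cheap, and every agent who likes these cheap objects must then hold many objects as well. A chain of such steps amplifies any gap between $\alpha$ and $R$. The pressure then passes from the constraints to the values of the variables, and a last group of agents limits the number of values that can absorb it.

\begin{lemma}\label{lem:red}
Let $R\geq b\geq2$ and $k\geq1$ be integers. Put $h_0=1$ and $h_s=\lfloor Rh_{s-1}/b\rfloor+1$ for $s\geq1$, and assume that $h_k\geq b^2$. From a CSP $\Phi$ of size $z$ one can construct, in time polynomial in $zR^{k^2}$, an instance with utilities in $\{0,1,R\}$ and $m\geq R$ objects such that:
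\begin{enumerate}
\item\label{it:compl} if $\Phi$ is satisfiable, the instance is a yes instance of \gap;
\item\label{it:sound} if the instance has an $\alpha$-equilibrium for some $\alpha<b$, then $\Phi$ is $2bR^k$-list-satisfiable.
\end{enumerate}
If $k=1$, the utility $R$ occurs for only one object.
\end{lemma}

\begin{proof}
Let $H=R^k$. All utilities not mentioned below are zero. Each label agent, inspector and keeper has her own \emph{private object}, for which she has utility $1$ and which nobody else likes.
\begin{itemize}
\item \emph{Chain.} For $s=0,\ldots,k-1$ there are a group $G_s$ of agents and a set $P_s$ of $|G_s|R^s$ objects, where $|G_0|=1$ and $|G_s|=|P_{s-1}|+1$ for $s\geq1$. Agents in $G_s$ have utility $1$ for each object of $P_s$ and, if $s\geq1$, utility $R$ for each object of $P_{s-1}$.

\item \emph{Constraint agents.} Let $M=|P_{k-1}|+zb^2$. Each constraint $c$ has $M$ agents and, for every $a\in A_c$, a \emph{block} $B_{c,a}$ of $MH$ objects. The agents of $c$ have utility $R$ for each object of $P_{k-1}$ and utility $1$ for each object in the blocks of $c$. Let $\beta$ be the total number of objects in all blocks.

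\item \emph{Label agents.} Each pair $(v,\sigma)\in V\times\Sigma$ has $2\beta$ agents and a \emph{pool} $Q_{v,\sigma}=\{o_{v,\sigma,r}:1\leq r\leq2\beta H\}$. These agents have utility $1$ for each object of $Q_{v,\sigma}$, and for each object of each block $B_{c,a}$ with $v\in V_c$ and $a(v)=\sigma$.

\item \emph{Inspectors.} For each $v\in V$ and $1\leq r\leq2\beta H$ there are $|\Sigma|+1$ agents with utility $1$ for each object of the \emph{column} $\{o_{v,\sigma,r}:\sigma\in\Sigma\}$.

\item \emph{Keepers.} Each object in a block or a pool has its own keeper, who has utility $1$ for it.
\end{itemize}
We have $|P_0|=1$ and $|P_s|\leq|P_{s-1}|R^{s+1}$, so $|P_s|\leq R^{k^2}$ for all $s<k$. Hence $H$, $M$, $\beta$ and the size of the whole instance are polynomial in $zR^{k^2}$. A single block already has at least $R$ objects. If $k=1$, the utility $R$ occurs only for the one object of $P_0$.

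\medskip\noindent\emph{Proof of \ref{it:compl}.}
Let $f:V\to\Sigma$ satisfy $\Phi$. Call the label agents of $(v,\sigma)$ \emph{active} if $\sigma=f(v)$. Allocate and price the objects as follows.
\begin{itemize}
\item Each agent of $G_s$ gets $R^s$ objects of $P_s$, at price $R^{-s}$ each.
\item Each agent of a constraint $c$ gets $H$ objects of $B_{c,f|_{V_c}}$, at price $1/H$ each.
\item Each active label agent gets $H$ objects of her pool, at price $1/H$ each.
\item Each remaining object of a block or a pool goes to its keeper, at price $1$.
\item Each private object goes to its owner. Its price is $0$ if she has received another object, and $1$ otherwise.
\end{itemize}
All objects are allocated and every agent spends exactly $1$. We check that nobody can afford a better bundle.

An agent of $G_s$ has utility $R^s$, and every object that she likes gives her utility exactly $R^s$ per unit of price. A constraint agent has utility $H$, and every object that she likes gives her at most $H$ per unit of price. An active label agent has utility $H+1$, and apart from her private object she can afford at most $H$ objects that she likes.

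An inactive label agent has utility $1$. Her private object costs $1$, and all other objects that she likes are with their keepers at price $1$. An inspector has utility $1$. One object of her column costs $1/H$ and all other objects that she likes cost $1$, so she cannot afford two of them. A keeper either holds both objects that she likes, or holds only her private object, in which case the two together cost $1+1/H$. Thus we have a $1$-equilibrium.

For Pareto optimality, give weight $R^{-s}$ to the agents of $G_s$ and weight $R^{-k}$ to all others. For each object, all agents who like it have the same weighted utility for it, and it is allocated to one of them. So the assignment maximizes a sum of utilities with positive weights.

\medskip\noindent\emph{Proof of \ref{it:sound}.}
Let $(x,p)$ be an $\alpha$-equilibrium with $\alpha<b$. We proceed in four steps.

\smallskip\noindent\emph{Step 1: for each $s<k$, the set $P_s$ contains an affordable bundle of $h_s$ objects.}
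For $s=0$ this is Fact~\ref{fact:basic}\ref{it:single}. Let $s\geq1$ and assume the claim for $s-1$. Since $|G_s|>|P_{s-1}|$, some agent of $G_s$ holds no object of $P_{s-1}$. She can afford utility $Rh_{s-1}$, so her own utility is an integer greater than $Rh_{s-1}/b$, and hence at least $h_s$. All of it comes from $P_s$. She therefore holds at least $h_s$ objects of $P_s$, and her bundle is affordable.

\smallskip\noindent\emph{Step 2: each constraint $c$ has a block $B_{c,a_c}$ containing $b^2$ objects of price at most $1/b^2$.}
At least $zb^2$ agents of $c$ hold no object of $P_{k-1}$. As in Step~1, each of them holds at least $h_k\geq b^2$ objects from the blocks of $c$. By Fact~\ref{fact:basic}\ref{it:cheap}, each holds such an object of price at most $1/b^2$. These $zb^2$ distinct objects lie in at most $z$ blocks, which proves the claim.

Fix such an $a_c$ for every $c$, and put $\Lambda(v)=\{a_c(v):v\in V_c\}$.

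\smallskip\noindent\emph{Step 3: if $\sigma\in\Lambda(v)$, then $Q_{v,\sigma}$ contains at least $\beta$ objects of price at most $1/b$.}
By Step~2, every label agent of $(v,\sigma)$ can afford utility $b^2$. Her own utility is thus greater than $b$, and hence at least $b+1$. At least $\beta$ of these $2\beta$ agents hold no object from any block. Each of those gets at most $1$ from her private object, so she holds at least $b$ objects of $Q_{v,\sigma}$. By Fact~\ref{fact:basic}\ref{it:cheap}, one of them costs at most $1/b$.

\smallskip\noindent\emph{Step 4: each column contains fewer than $b$ objects of price at most $1/b$.}
A column has $|\Sigma|$ objects and $|\Sigma|+1$ inspectors. One of these holds no object of the column and so has utility at most $1$. If the claim failed, she could afford utility $b>\alpha$.

\smallskip
The pools of a variable $v$ are partitioned into its $2\beta H$ columns. Counting their objects of price at most $1/b$ by Steps~3 and~4 gives $\beta|\Lambda(v)|\leq2\beta Hb$. Hence $|\Lambda(v)|\leq2bR^k$ for every $v$.
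\end{proof}

A long chain gives the optimal bound for each fixed $R$.

\begin{theorem}\label{th:bounded}
For every integer $R\geq2$ and every $1\leq\alpha<R$, $\alpha$-\gap{} is NP-hard for utilities in $\{0,1,R\}$.
\end{theorem}

\begin{proof}
Take $b=R$ and $k=R^2-1$. Then $h_s=s+1$, so $h_k=b^2$. Apply Fact~\ref{fact:pcp} with $\eta=1/2$, followed by Lemma~\ref{lem:red}. As $R$ and $k$ are constants, this takes polynomial time. A satisfiable formula gives a yes instance. The number $L=2bR^k$ is also a constant, so $\delta<L^{-q}$ for all large $\ell$. By Fact~\ref{fact:list}, an unsatisfiable formula then gives a CSP that is not $L$-list-satisfiable, and hence an instance without an $\alpha$-equilibrium.
\end{proof}

A chain of length one keeps the construction small enough for $R$ to grow with the input.

\begin{theorem}\label{th:unbounded}
For every fixed $\varepsilon\in(0,1)$, $\alpha$-\gap{} is strongly NP-hard for $\alpha=2^{(\log m)^{1-\varepsilon}}$. This holds even if all utilities lie in $\{0,1,R\}$ for an integer $R\leq m$ and the utility $R$ occurs for only one object.
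\end{theorem}

\begin{proof}
Apply Fact~\ref{fact:pcp} with $\eta=\varepsilon/2$. For large $\ell$, choose an integer $b\geq2$ with $\delta^{-1/(12q)}\leq b\leq\delta^{-1/(6q)}$. Apply Lemma~\ref{lem:red} with $k=1$ and $R=b^3$, so that $h_1=b^2+1$. Since $R\leq\ell$, the reduction takes polynomial time, and $R\leq m\leq\ell^{\,d}$ for some constant $d$.

A satisfiable formula gives a yes instance. For $L=2bR=2b^4\leq b^5$ we have $L^q\leq\delta^{-5/6}<1/\delta$. By Fact~\ref{fact:list} and Lemma~\ref{lem:red}, an unsatisfiable formula gives an instance without a $(b-1)$-equilibrium. Finally, for large $\ell$,
\[
b-1\;\geq\;2^{(\log\ell)^{1-\varepsilon/2}/(12q)}-1\;\geq\;2^{(d\log\ell)^{1-\varepsilon}}\;\geq\;2^{(\log m)^{1-\varepsilon}}.\qedhere
\]
\end{proof}

The reduction loses only a polynomial. The Sliding Scale Conjecture~\cite{BGLR} implies Fact~\ref{fact:pcp} with $\delta=1/\ell$. Under that conjecture, the same proof gives NP-hardness for $\alpha=m^{\gamma}$ with some constant $\gamma>0$.

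We now turn to the matching upper bound. Call an instance \emph{matchable} if the agents can be given distinct objects that they like. By Fact~\ref{fact:basic}, this is necessary for an $\alpha$-equilibrium to exist, whatever $\alpha$ is. The algorithm is local search on Nash welfare. Moving a single object is the argument by which Caragiannis et al.~\cite{CKMPSW} bound envy, and prices derived from local optima appear in Garg et al.~\cite{GHLVV}. For divisible goods, Garg, Tao and V\'egh~\cite{GTV} relate Nash welfare to approximate equilibria. We use these ideas together with integrality to obtain the exact constant.

\begin{theorem}\label{th:alg}
Every matchable instance with utilities in $\{0,1,\ldots,R\}$ has a $\max\{R,2\}$-equilibrium, and one can be computed in time polynomial in $n$, $m$ and $R$.
\end{theorem}

\begin{proof}
Start from a matching of the agents to objects that they like, and allocate the other objects arbitrarily. As long as moving one object to another agent strictly increases Nash welfare, make such a move. Nash welfare always lies between $1$ and $(mR)^n$. A move increases the product of two utilities, which is a positive integer at most $(mR)^2$, and leaves the other utilities unchanged. It thus multiplies Nash welfare by at least $1+(mR)^{-2}$, and the number of moves is polynomial.

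Let $x$ be the final assignment and write $U_i=u_i(x_i)\geq1$. For $o_j\in x_i$ set $p_j=u_{ij}/U_i$. Then $p(x_i)=1$ for all $i$. We claim that
\begin{equation}\label{eq:price}
p_j\geq\frac{u_{ij}}{U_i+u_{ij}}\qquad\text{for every agent $i$ and every object $o_j$.}
\end{equation}
This is clear if $o_j\in x_i$. Otherwise, moving $o_j$ to $i$ would multiply Nash welfare by $(1-p_j)(1+u_{ij}/U_i)$. This factor is at most $1$, which is equivalent to~\eqref{eq:price}.

Fix an agent $i$ and a nonempty affordable bundle $S$, and let $w=\max_{o_j\in S}u_{ij}$. By~\eqref{eq:price}, $1\geq p(S)\geq u_i(S)/(U_i+w)$, so $u_i(S)\leq U_i+w$. There are three cases.
\begin{itemize}
\item If $w\leq1$, then $u_i(S)\leq2U_i$.
\item If $w\geq2$ and $U_i\geq2$, then $R\geq2$ and $u_i(S)\leq(1+R/2)U_i\leq RU_i$.
\item If $w\geq2$ and $U_i=1$, then by~\eqref{eq:price} an object worth $w$ to $i$ costs at least $2/3$, and every object that $i$ likes costs at least $1/2$. So $S$ contains only one object that she likes, and $u_i(S)=w\leq RU_i$.\qedhere
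\end{itemize}
\end{proof}

Rounding the utilities gives a bound that does not depend on their range.

\begin{corollary}\label{cor:general}
For arbitrary utilities, if a discrete CEEI-DISC assignment exists, then a $2m$-equilibrium can be computed in polynomial time.
\end{corollary}

\begin{proof}
The case $m=1$ is trivial, so let $m\geq2$. Scale the utilities so that $\max_j u_{ij}=m$ for every $i$, and put $u'_{ij}=\lfloor u_{ij}\rfloor$. In a $1$-equilibrium every object is affordable, so each agent $i$ has utility at least $m$ and holds an object with $u'_{ij}\geq1$. Thus the instance $u'$ is matchable, and Theorem~\ref{th:alg} yields an $m$-equilibrium $(x,p)$ for it, with $u'_i(x_i)\geq1$. For every affordable $S$,
\[
u_i(S)\leq u'_i(S)+m\leq m\,u'_i(x_i)+m\leq2m\,u_i(x_i).\qedhere
\]
\end{proof}

To complete the classification, we note that the hardness of verification proved in~\cite{BHM} disappears for small utilities.

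\begin{lemma}\label{lem:verify}
Given an instance with utilities in $\{0,\ldots,R\}$, a rational $\alpha\geq1$ and a discrete assignment $x$, one can decide whether $x$ satisfies $\alpha$-CEEI-DISC in time polynomial in $R$ and the input length.
\end{lemma}

\begin{proof}
Maximize $t\in[-1,1]$ subject to $p\geq0$, to $p(x_i)\leq1$ for all $i$, and to $p(S)\geq1+t$ for all $i$ and $S$ with $u_i(S)>\alpha u_i(x_i)$. The answer is yes exactly when the optimum is positive. To separate over this linear program it suffices to find, for each $i$, a cheapest bundle whose utility exceeds a given bound. The dynamic program for knapsack, indexed by the utility values $0,\ldots,mR$, does so. The ellipsoid method~\cite{GLS} therefore solves the linear program within the stated time.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Fix an integer $R\geq1$ and a rational $\alpha\geq1$. For utilities in $\{0,\ldots,R\}$, deciding whether a discrete $\alpha$-CEEI-DISC assignment exists is NP-complete if $\alpha<\max\{R,2\}$, and is in P otherwise. In the first case, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds such an assignment, even when an exact CEEI-DISC assignment is promised to exist.
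\end{corollary}

\begin{proof}
Membership in NP is Lemma~\ref{lem:verify}, and hardness is Theorems~\ref{th:binary} and~\ref{th:bounded}. If $\alpha\geq\max\{R,2\}$, then by Fact~\ref{fact:basic} and Theorem~\ref{th:alg} the answer is yes exactly for the matchable instances. An algorithm as in the last statement would solve $\alpha$-\gap: run it for its polynomial time bound and test its output using Lemma~\ref{lem:verify}.
\end{proof}

\section{CEEI-FRAC}

It is natural to ask whether the yes case of Theorem~\ref{th:unbounded} can be strengthened to CEEI-FRAC. We show that it cannot, unless $\mathrm{P}=\mathrm{NP}$.

As in~\cite{Aziz}, a CEEI-FRAC assignment is an equilibrium assignment of the divisible linear Fisher market with unit budgets, or equivalently a maximizer of Nash welfare among fractional assignments. We may assume that every object is liked by somebody, since other objects can be given away at price zero. We need the following two results.

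\begin{fact}[\cite{EG,DPSV}]\label{fact:eg}
All equilibria of the divisible market have the same prices $p^*>0$ and the same utilities $U_i^*$. These are rational and computable in polynomial time. They satisfy $\sum_j p^*_j=n$ and $u_{ij}\leq U^*_ip^*_j$ for all $i$ and $j$. In every equilibrium, each agent $i$ spends exactly $1$, and only on objects with $u_{ij}=U_i^*p_j^*$.
\end{fact}

\begin{fact}[Davies, Rothvoss and Zhang~\cite{DRZ}]\label{fact:santa}
Suppose that each object $o_j$ has a value $w_j$, and that each agent values it at either $w_j$ or $0$. For every fixed $\varepsilon>0$, the maximum over discrete assignments of the smallest value received by an agent can be approximated within a factor $4+\varepsilon$ by an assignment computed in polynomial time.
\end{fact}

\begin{theorem}\label{th:frac}
Fix $\varepsilon>0$. For arbitrary utilities, if a discrete CEEI-FRAC assignment exists, then an $(8+\varepsilon)$-equilibrium can be computed in polynomial time. Its guarantee holds even against affordable fractional bundles.
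\end{theorem}

\begin{proof}
Compute $p^*$ and $U^*$, and call $o_j$ \emph{tight} for $i$ if $u_{ij}=U_i^*p_j^*$. A discrete CEEI-FRAC assignment gives every agent tight objects of total price exactly $1$. In particular, $p^*_j\leq1$ for all $j$. Let agent $i$ value $o_j$ at $p_j^*$ if it is tight for her, and at $0$ otherwise. With $\theta=1/(4+\varepsilon/2)$, Fact~\ref{fact:santa} gives disjoint bundles $y_i$ of objects tight for $i$ with $p^*(y_i)\geq\theta$.

Shrink each $y_i$ to an inclusion-minimal bundle with this property. It is then a single object or costs less than $2\theta$, so $p^*(y_i)\leq1$. Hand out the remaining objects one at a time, always to an agent whose current bundle is cheapest under $p^*$. That bundle costs at most $1$, because the prices sum to $n$. The final assignment $x$ therefore has $p^*(x_i)\leq2$ and $u_i(x_i)\geq\theta U_i^*$ for all $i$.

At prices $p=p^*/2$, every $x_i$ is affordable. By Fact~\ref{fact:eg}, every affordable bundle, discrete or fractional, is worth at most $2U_i^*\leq(8+\varepsilon)u_i(x_i)$ to agent $i$.
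\end{proof}

\end{document}
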